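# A Separation Theorem for Structure Learning of Sparse GGMs over Multiple Access Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $d$ local machines observes one variable of a sparse Gaussian Graphical Model (GGM) and transmits over a Gaussian multiple access channel. The receiver must find the graph up to $o(d)$ errors. We determine the sharp threshold for this task over all joint source-channel codes. Although the sources are correlated and only a function of them is wanted, separate source and channel coding is optimal. This holds for every channel matrix with polynomially bounded gains and every block length $d^{o(1)}$. If the weakest edge correlation $\rho$ is at most $1/2$, the threshold is explicit, and joint coding saves at most 3 dB for any channel matrix and block length. Under Rayleigh fading with any number $m\le d$ of antennas it saves nothing to first order: given enough samples, the least number of channel uses is asymptotic to $b_\rho d/m$, up to rounding, where $b_\rho\approx2.46/\rho^2$ for small $\rho$.

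## I. Introduction

The dependencies among the nodes of a sensor network cannot be seen at any single node. Learning them requires communication, usually over a shared wireless medium.

Tavassolipour et al. [1] formulated this problem for sparse GGMs and proposed two schemes. *Signs method* sends one bit per sample with a channel code, and *Uncoded method* sends scaled samples. They gave sufficient sample sizes for both and ranked them by simulation. This leaves open how much power and bandwidth the task needs, and whether some code can profit from the superposition of the signals.

We answer both questions. With $n$ samples, $T$ channel uses and capacity $C$ per machine, the threshold is
$$\Psi\left(\frac{n}{\ln d},\frac{TC}{\ln d}\right)=1 .$$
Here $\Psi$ describes just two correlated sources and does not depend on the channel. Above the threshold, quantization followed by channel coding succeeds (Theorem 1).

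The main contribution is the converse, for which we give two reductions from the network to two independent links. The first erases a few channel outputs and reveals a few noise terms. After this, a random pair of machines sees almost independent channels, whatever code is used (Theorem 2). The second divides the interference between the two ends of an edge at a random position. It works for every block length and loses at most 3 dB (Theorem 3).

Section II reviews earlier work and Section III gives the model. Section IV presents the separation scheme and Section V the two reductions. Section VI evaluates $\Psi$, Section VII applies the results to the channels and methods of [1], and Section VIII concludes.

## II. Related Work

For centralized data, Ravikumar et al. [2] analyzed the $\ell_1$-regularized likelihood under incoherence, and the guarantees of [1] rest on their analysis. Misra et al. [3] showed that incoherence is unnecessary. For data split across dimensions and sent over noiseless links, trees were treated in [4]. Lower bounds in that setting are known for estimating a correlation [5] or a covariance matrix [6], [7]. These bounds do not cover superposed signals. We know of no earlier converse for the problem of [1].

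Separation generally fails over a multiple access channel. It fails for reproducing correlated sources [8], [9], for computing functions [10], and for statistical estimation [11]. Structure learning differs because the encoders do not know which machines are correlated.

The function $\Psi$ is a variant of the two-sided compression problem of pattern recognition [12] and biclustering [13]. Dikshtein et al. [14] studied its single-letter Gaussian version. The level $\ln d$ appears, without compression, in database alignment [15]. The two-terminal inequality in Section VI is a tool for evaluating $\Psi$. We prove it for completeness and claim no priority for it. Theorems 1 and 2 do not use it.

We borrow the pinning argument from [16], [17], channel simulation by rejection sampling from [18], and the drift representation of information from [19], [20].

## III. Problem Formulation

There are $n$ independent samples from $\mathcal N(0,Q)$. Machine $j$ holds their $j$-th coordinates $\mathbf x_j\in\mathbb R^n$. The edge set $\mathcal E$ is the off-diagonal support of $\Theta=Q^{-1}$. Fix constants $0<\theta\le\rho\le\rho_1<1$ and $K\ge2$. Information is measured in nats.

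**Assumption 1.** $Q$ has unit diagonal and eigenvalues in $[1-\rho_1,K]$. Every edge satisfies $|\Theta_{jk}|\ge\theta$ and $|Q_{jk}|\ge\rho$.

Edge correlations therefore lie in $\mathcal C=\{c:\rho\le|c|\le\rho_1\}$. Every matching with correlations in $\mathcal C$ satisfies the assumption.

A sequence of schemes is *reliable* if, for every $\varepsilon>0$,
$$\sup_Q\Pr\big(|\widehat{\mathcal E}\,\triangle\,\mathcal E|>\varepsilon d\big)\to0\qquad(d\to\infty).$$
Our converses thus also apply to exact recovery.

### A. Channel Model

Machine $j$ sends a row vector $\mathbf s_j=f_j(\mathbf x_j)\in\mathbb C^T$ with $\|\mathbf s_j\|^2\le Tp$. The central machine has $m$ antennas and receives
$$Y=HS+Z,$$
where $S$ has rows $\mathbf s_j$ and $Z$ has independent $\mathcal{CN}(0,1)$ entries. The matrix $H\in\mathbb C^{m\times d}$ is arbitrary and known to all parties. The encoders and the decoder are arbitrary and may share a random seed. There is no feedback.

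Let $H_{\mathcal S}$ consist of the columns in $\mathcal S$, and define
$$C_\varepsilon(p)=\min_{|\mathcal S|\ge\varepsilon d}\frac{\ln\det(I+pH_{\mathcal S}^*H_{\mathcal S})}{|\mathcal S|}.$$
This is the symmetric capacity with the constraints from small sets removed. The parameters $n,T,m,p,H$ may depend on $d$. Passing to a subsequence if necessary, put
$$\nu=\lim_d\frac n{\ln d},\qquad b(p)=\lim_{\varepsilon\downarrow0}\lim_d\frac{TC_\varepsilon(p)}{\ln d},$$
and define $b(2p)$ likewise. We assume $0<\nu\le\infty$ and $0<b(p)<\infty$.

### B. The Threshold Function

A *test channel* $W$ is a Markov kernel with input space $\mathbb R^{n(W)}$. Its rate $R(W)$ is the mutual information between a standard Gaussian input and the output.

Feed standard Gaussian vectors with cross-covariance $cI$ independently into $W$ and $W'$. Let $I_c(W,W')$ be the mutual information between the outputs, and write $I_c(W)=I_c(W,W)$. Define
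$$\Psi(\nu,b)=\sup\Big\{t\min_{c\in\mathcal C}I_c(W):\ t\,n(W)\le\nu,\ tR(W)\le b\Big\},\tag{1}$$
where $t>0$ and $W$ has finitely many outputs.

**Lemma 1.** For each $(\nu,b)$ there is a probability measure $\mu$ on $\mathcal C$ with the following property. If $W$ is a random test channel on $\mathbb R^n$ with Euclidean outputs, $tn\le\nu$ and $t\,\mathbb ER(W)\le b$, then
$$t\,\mathbb E\int I_c(W)\,\mu(dc)\le\Psi(\nu,b).$$

*Proof.* Consider the finite sums $c\mapsto\sum_it_iI_c(W_i)$, with finite-output $W_i$, subject to $\sum t_in(W_i)\le\nu$ and $\sum t_iR(W_i)\le b$. They form a convex set of continuous functions on the compact set $\mathcal C$. For rational $t_i$, such a sum is realized by one product channel. Hence the supremum of their minima is $\Psi$. The minimax theorem gives $\mu$ under which every such sum has mean at most $\Psi$.

Refining quantizations and monotone convergence extend this bound to Euclidean outputs. Finally, the mean of the random vector $(R(W),\int I_c(W)d\mu)$ is a finite convex combination of its values. ∎

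## IV. Separation Method

Each machine simulates a test channel and sends the result with a channel code. A few messages will be wrong, so we first construct a graph estimator that tolerates this.

Fix a finite-output $W$ and $t$ with $t\min_{\mathcal C}I_c(W)>1$, and let $\ell=\lfloor t\ln d\rfloor$. The *record* of machine $j$ has two parts. The first is the vector $\mathbf u_j$ of outputs of $W$ on $\ell$ disjoint blocks of samples. The second is any statistic such that $Q_{jk}$ can be estimated from records $j$ and $k$ with uniform consistency.

**Lemma 2.** The graph can be learned reliably from the records, even if an unknown, data-dependent set of them, of expected size $o(d)$, is altered arbitrarily.

*Proof.* Let $P_c$ be the joint law of two outputs of $W$ at correlation $c$. It is continuous in $c$, and we may assume $P_0$ has full support. Also $\mathrm{KL}(P_c\|P_0)=I_c(W)$. So there are $\eta>0$ and $0<\delta<\rho$ such that
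$$t\,\mathrm{KL}(P\|P_{c'})\ge1+\eta$$
whenever $|c'|\le\delta$ and $P$ is within total variation $\eta$ of $\{P_c:c\in\mathcal C\}$.

Call $\{j,k\}$ a *candidate* if the joint type of $(\mathbf u_j,\mathbf u_k)$ lies in this neighborhood. For unaltered records, an edge is a candidate with probability $1-o(1)$. By Sanov's bound, a pair with $|Q_{jk}|\le\delta$ is a candidate with probability at most $d^{-1-\eta+o(1)}$.

The set $B_j=\{k:|Q_{jk}|>\delta\}$ contains $j$ and its neighbors. Its size is at most $\Delta=\lceil K^2/\delta^2\rceil$. Call $j$ *good* if its record is unaltered and the original records satisfy two conditions:

- The candidates of $j$ lie in $B_j$ and include all its neighbors.
- All estimates on $B_j\times B_j$ are within a sufficiently small constant of the truth.

The expected number of bad vertices is $o(d)$.

Form the candidate graph from the received records. While some vertex has degree at least $\Delta$, delete it together with $\Delta$ of its candidates. Each deleted star contains a bad vertex, so $o(d)$ vertices are deleted in expectation.

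The remaining graph and the true graph both have degrees below $\Delta$. Hence all but $o(d)$ vertices $j$ are good and undeleted, with no bad remaining candidate and no bad or deleted true neighbor. For such $j$, let $A$ consist of $j$ and its remaining candidates. Then $A\subseteq B_j$ and $A$ contains all neighbors of $j$. Thus $\Theta_{jA}Q_{AA}=\mathbf e_j^T$, and row $j$ of $Q_{AA}^{-1}$ is $\Theta_{jA}$.

Since $\|Q_{AA}^{-1}\|\le1/(1-\rho_1)$, inverting the estimate of $Q_{AA}$ and thresholding at $\theta/2$ gives the neighbors of $j$ and their signs. Every other vertex reports fewer than $\Delta$ edges. ∎

**Lemma 3.** Let $b'<b(p)$. The machines can send arbitrary messages of $b'\ln d$ nats each, with $o(d)$ wrong messages in expectation.

*Proof.* Draw all codewords independently from $\mathcal{CN}(0,pI_T)$ conditioned on the power constraint. Their density is at most twice the Gaussian density. Decode by maximum likelihood.

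For $0<a\le1$, Gallager's bound [21] says that the set of wrong messages equals $\mathcal S$ with probability at most
$$d^{ab'|\mathcal S|}\int\Big[\mathbb E\,w(y\mid S_{\mathcal S})^{\frac1{1+a}}\Big]^{1+a}dy,$$
where $w$ is the channel density with the other inputs subtracted. Comparing with Gaussian codewords and integrating bounds this by
$$4^d\,d^{ab'|\mathcal S|}\det\Big(I+\frac{p}{1+a}H_{\mathcal S}^*H_{\mathcal S}\Big)^{-aT}.$$
Choose $a$ with $(1+a)b'<b(p)$. By concavity of the logarithm, the last expression is $e^{-\Omega(d\ln d)}$ for all $|\mathcal S|\ge\varepsilon d$. Sum over these sets, and note that $\varepsilon$ is arbitrary. ∎

**Theorem 1.** If $\Psi(\nu,b(p))>1$, there is a reliable scheme with separate source and channel coding.

*Proof.* Choose $W$ and $t$ with $t\min_{\mathcal C}I_c(W)>1$ and both constraints in (1) strict. Write $R=R(W)$, and choose $\eta>0$ with $t(R+2\eta)<b(p)$.

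Each machine has a list of $\lceil e^{\ell(R+2\eta)}\rceil$ words drawn from the output marginal $P$ of $W^{\otimes\ell}$. It accepts a word $\mathbf u$ with probability
$$\min\big\{1,\ e^{-\ell(R+\eta)}W^{\otimes\ell}(\mathbf u\mid\mathbf x_j)/P(\mathbf u)\big\}$$
and sends the index of the first accepted word.

Put $z=\sum_{\mathbf u}\min\{W^{\otimes\ell}(\mathbf u\mid\mathbf x_j),e^{\ell(R+\eta)}P(\mathbf u)\}$. The law of large numbers gives $\mathbb Ez\to1$. No word is accepted with probability at most $\exp(-ze^{\ell\eta})$. The law of an accepted word is within total variation $1-z$ of $W^{\otimes\ell}(\cdot\mid\mathbf x_j)$. So the word can be coupled to equal $\mathbf u_j$ with probability $1-o(1)$.

Each machine also sends the signs of its first $\lceil\sqrt{\ln d}\rceil$ samples. These determine each $Q_{jk}$ consistently, since the mean product of two signs is $\frac2\pi\arcsin Q_{jk}$. Lemmas 3 and 2 finish the proof. ∎

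## V. Joint Source-Channel Methods

Throughout this section we are given an arbitrary reliable scheme.

### A. A Hidden Matching

Fix $0<\eta<1/8$, a probability measure $\mu$ on $\mathcal C$, and $p'\in\{p,2p\}$. For large $d$ there is a set $\mathcal S$ of size $d_0=\Omega(d)$ with
$$T\ln\det(I+p'H_{\mathcal S}^*H_{\mathcal S})\le d_0\,(b(p')+\eta)\ln d.\tag{2}$$
Make the machines outside $\mathcal S$ isolated. The receiver can simulate their signals, so we discard them and write $H$ for $H_{\mathcal S}$.

Order $\mathcal S$ uniformly at random as $k_1,j_1,\dots,k_s,j_s,\dots$, where $s=\lfloor\eta d_0\rfloor$. The edges are $\{k_i,j_i\}$, with independent correlations $c_i\sim\mu$. Write $(k,j,c)$ for $(k_s,j_s,c_s)$ and $\Gamma$ for the list of the first $s-1$ triples.

Let $P$ denote this experiment. Let $P_0$ be the experiment with the same labels in which $\mathbf x_j$ and $\mathbf x_k$ are independent.

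Guess $j_i$ to be the unique neighbor of $k_i$ in $\widehat{\mathcal E}$, if there is one. Each wrong pair in $\widehat{\mathcal E}\triangle\mathcal E$ spoils at most two guesses. By reliability, symmetry and averaging, we can fix the shared seed so that
$$P(\hat\jmath_i\ne j_i)=o(1)\quad\text{for every } i.\tag{3}$$
We will use the data processing bound, valid for any two laws and any event,
$$\mathrm{KL}(P\|P_0)\ge P(\mathcal A)\ln\frac1{P_0(\mathcal A)}-\ln2.\tag{4}$$

### B. Erasing and Pinning

Take $p'=p$, $b=b(p)$, and $\mu$ from Lemma 1. Assume
$$T\ln(2+p\|H\|^2)=d^{o(1)}.\tag{5}$$

Give the receiver the extra observation $(pT)^{-1/2}S+Z'$, with fresh standard noise $Z'$. A sufficient statistic, which we again call $Y$, is
$$Y=S+N.$$
The columns of $N$ are independent $\mathcal{CN}(0,\Sigma)$, where $\Sigma^{-1}=H^*H+I/(pT)$. Each machine now owns one row $Y_i$, and all interference appears as dependence among the rows $N_i$. By (2),
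$$T\ln\det(I+p\Sigma^{-1})\le d_0(b+\eta)\ln d+d_0.\tag{6}$$

The entropies of $Y_i$ and $N_i$ are at most $T\ln(\pi ep(1+T))$. Given all data and all other noise rows, both equal $T\ln(\pi e/(\Sigma^{-1})_{ii})$. These two values differ by at most
$$L=T\ln\big[(1+T)(1+p\|H\|^2)\big]=d^{o(1)}.$$

Let $\mathcal R$ be the list of the $r=\lfloor d^{1-\eta}\rfloor$ machines that follow $j_s$ in the ordering. We erase their rows and put $\Omega=(\Gamma,k,c,\mathcal R,Y_{\mathcal R^c})$. The original decoder may now fail, but a short list containing $j$ survives.

**Lemma 4.** There is an event $\mathcal A$, determined by $(\Omega,j)$, with $P(\mathcal A)\to1$ and $P_0(\mathcal A)\le2d^\eta/d_0$.

*Proof.* Condition throughout on $\mathcal R$ and all $k_i,c_i$. Fano's inequality and (3) show that $(j_1,\dots,j_s)$ has conditional entropy $o(s\ln d)$ given $Y$. Erasing $Y_{\mathcal R}$ raises this by at most $rL=o(s)$.

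A joint entropy is at least the sum of the entropies of each coordinate given all the others. By symmetry among the edges,
$$\mathbb E\big[-\ln P(j\mid\Omega)\big]=o(\ln d).$$
Let $\mathcal A=\{P(j\mid\Omega)\ge d^{-\eta}\}$. Markov's inequality gives $P(\mathcal A)\to1$. For each $\Omega$, at most $d^\eta$ values of $j$ lie in $\mathcal A$. Under $P_0$, given $\Omega$, the index $j$ is uniform on at least $d_0/2$ values. ∎

Fix an integer $M\ge2$. Let $\mathcal M$ be the unordered set consisting of $j$, $k$ and the $M-2$ machines that follow $\mathcal R$. Put $\mathcal U=\mathcal R\cup\mathcal M$. For $q\le r$, let $O_q$ consist of $\Gamma$, $\mathcal R$, $\mathcal M$, $Y_{\mathcal U^c}$, and the noise rows of the first $q$ machines of $\mathcal R$.

No edge leaves $\mathcal U$. Hence $(O_q,N_{\mathcal M})$ has the same law under $P$ and $P_0$. Given $\mathcal M$, it is independent of $(k,j,c,\mathbf x_{\mathcal M})$.

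**Lemma 5.** For some $q\le r$, with $O=O_q$,
$$\mathbb E\,\mathrm{KL}\Big(P_{N_{\mathcal M}\mid O}\,\Big\|\prod_{i\in\mathcal M}P_{N_i\mid O}\Big)\le\frac{M^2L}r=d^{-1+\eta+o(1)}.$$

*Proof.* Condition on $\Gamma$, $\mathcal U$, $Y_{\mathcal U^c}$ and a uniformly random ordering of $\mathcal U$. Let $a_q$ be the conditional entropy of the $(q+1)$-st noise row given the first $q$. By exchangeability $a_q$ is nonincreasing, and its total decrease is at most $L$. Therefore
$$\sum_{q=0}^r(a_q-a_{q+M-1})\le ML,$$
and some term is at most $ML/r$. For this $q$, list the first $q$ members of $\mathcal R$, then $\mathcal M$ in random order, then the rest. This ordering is uniform. The divergence in the statement is thus $\sum_{i=0}^{M-1}(a_q-a_{q+i})\le M^2L/r$. ∎

The bound in Lemma 5 has the same order as $P_0(\mathcal A)$. This is what allows us to make the noise independent while keeping $\mathcal A$ rare.

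**Theorem 2.** Suppose (5) holds and $\Psi(\nu,b(p))<1$. Then no scheme is reliable. Together with Theorem 1, separation is optimal for every $\rho$ and every sequence of channels satisfying (5).

*Proof.* Suppose a scheme is reliable. Replace the conditional law of $N_{\mathcal M}$ given $O$ by the product of its marginals. This turns $P,P_0$ into laws $\widetilde P,\widetilde P_0$ of $(O,k,j,c,Y_{\mathcal M})$, and these variables determine $\mathcal A$.

Both $\mathrm{KL}(P\|\widetilde P)$ and $\mathrm{KL}(P_0\|\widetilde P_0)$ are at most $M^2L/r$. Squared Hellinger distance is at most divergence. Hence $\widetilde P(\mathcal A)\to1$ and
$$\widetilde P_0(\mathcal A)\le\Big(\sqrt{P_0(\mathcal A)}+\sqrt{M^2L/r}\Big)^2\le d^{-1+\eta+o(1)}.$$

Given $O$, the machines of $\mathcal M$ now use independent test channels $W_i:\mathbf x\mapsto f_i(\mathbf x)+N_i$. By (4),
$$\mathbb E\,I_c(W_j,W_k)=\mathrm{KL}(\widetilde P\|\widetilde P_0)\ge(1-\eta-o(1))\ln d.$$
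Let $W_O$ choose $i\in\mathcal M$ uniformly and output $i$ together with the output of $W_i$. Since $(k,j)$ is a uniform ordered pair in $\mathcal M$,
$$\mathbb E\int I_c(W_O)\,\mu(dc)\ge(1-1/M)(1-\eta-o(1))\ln d.\tag{7}$$

It remains to bound the rate. Work under $P_0$ and condition on $\Gamma,\mathcal R$. The index $j$ is uniform on the set $\mathcal F$ of isolated machines outside $\mathcal R$, and $|\mathcal F|\ge(1-2\eta-o(1))d_0$. The revealed noise rows are functions of $(Y,\mathbf x_{\mathcal R})$. By independence of the data in $\mathcal F$,
$$\mathbb ER(W_O)=I(\mathbf x_j;Y_j\mid O,j)\le\frac1{|\mathcal F|}\sum_{i\in\mathcal F}I(\mathbf x_i;Y,\mathbf x_{\mathcal R})\le\frac{I(\mathbf x_{\mathcal F};Y\mid\mathbf x_{\mathcal F^c})}{|\mathcal F|}.$$
The numerator is at most the left side of (6), by the sum-capacity bound for independent inputs.

Thus $t=(1-4\eta)b/((b+\eta)\ln d)$ satisfies the constraints of Lemma 1 for large $d$. With (7) this gives
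$$\Psi(\nu,b)\ge(1-4\eta)(1-\eta)(1-1/M)\frac b{b+\eta}.$$
Letting $\eta\to0$ and $M\to\infty$ yields $\Psi\ge1$. ∎

### C. Splitting the Interference

With few antennas, $T$ is of order $d$ and (5) fails. The next reduction has no condition on $H$ or $T$.

**Lemma 6.** Every reliable scheme yields a random pair of test channels on $\mathbb R^n$ with
$$\mathbb EI_\rho(W,W')\ge(1-o(1))\ln d,\qquad \mathbb ER(W)=\mathbb ER(W')\le\frac{b(2p)+\eta}{1-2\eta}\ln d.$$

*Proof.* Use Section V-A with the original channel, $p'=2p$ and $\mu=\delta_\rho$. Let $d_1=d_0-2s+2$ be the number of machines not covered by $\Gamma$. These include $j$ and $k$.

Choose $a$ uniformly from $\{0,\dots,d_1-2\}$. Split the other $d_1-2$ machines at random into a set $A$ of size $a$ and its complement $A'$. Write $Z=Z_1+Z_2$, with independent parts of variance $1/2$. With $\mathbf h_i$ the $i$-th column of $H$, define
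$$U=Z_1+\sum_{i\in A\cup\{j\}}\mathbf h_i\mathbf s_i,\qquad U'=Z_2+\sum_{i\in A'\cup\{k\}}\mathbf h_i\mathbf s_i.$$
Given $O=(\Gamma,k,j,A)$, these are outputs of independent test channels $W,W'$ with inputs $\mathbf x_j,\mathbf x_k$. The output $Y$ is $U+U'$ plus the independent signals of the machines in $\Gamma$.

The event $\{\hat\jmath_s=j\}$ has probability $1-o(1)$ under $P$ and at most $2/d_0$ under $P_0$. So (4) gives $I(U;U'\mid O)\ge(1-o(1))\ln d$.

Let $g_a$ be the entropy of $Z_1$ plus the signals of $a$ uncovered machines, averaged over $\Gamma$ and the choice of these machines, under $P_0$. It is nondecreasing in $a$. For a given $a$, the mean rate of $W$ is $g_{a+1}-g_a$. The average over $a$ telescopes:
$$\mathbb ER(W)=\frac{g_{d_1-1}-g_0}{d_1-1}\le\frac{T\ln\det(I+2pH^*H)}{d_1-1}.$$
Now apply (2). The same computation holds for $W'$. ∎

## VI. Evaluating the Threshold

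From now on $\rho\le1/2$. Put
$$F(z)=-\tfrac12\ln(1-z),\qquad G_c(z)=F(c^2z^2).$$
The Gaussian test channel $U=\sqrt\lambda X+\sqrt{1-\lambda}\,Z$ has rate $F(\lambda)$ and $I_c=G_c(\lambda)$.

The function $\psi(z)=zF'(z)/F(z)=\int_0^1(1-z)^{-a}da$ is convex and increasing, with $\psi(0)=1$. The derivative of $G_\rho/F$ has the sign of $2\psi(\rho^2z^2)-\psi(z)$, which is strictly decreasing because $4\rho^2\le1$. Moreover $\psi(5/7)<2$ and $2\psi(9/64)<2.16<\psi(3/4)$. So $G_\rho/F$ has a unique maximizer $\lambda_\rho$, and
$$5/7<\lambda_\rho<3/4.$$

**Lemma 7.** Let $\lambda_\rho\le\lambda<1$, $\alpha_0=G_\rho'(\lambda)/F'(\lambda)$ and $\gamma_0=G_\rho(\lambda)-\alpha_0F(\lambda)$. All test channels on $\mathbb R^n$ satisfy
$$I_\rho(W,W')\le\alpha_0\frac{R(W)+R(W')}2+\gamma_0n.$$

*Proof.* The notation in this proof is local. Assume the rates are finite.

*Step 1: drift inequalities.* Let $X_t,X'_t$ be Brownian motions that agree until time $\rho$ and then move independently. Let $U,U'$ be the outputs for inputs $X_1,X_1'$. Define
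$$v_t=\mathbb E\Big[\frac{X_1-X_t}{1-t}\,\Big|\,U,X_t\Big],$$
and define $v'_t$ likewise. By the Brownian bridge formula, $v_t$ is a martingale for the filtration of $U$ and the path. Its mean given the path up to time $t$ is zero. The I-MMSE formula [19] gives
$$I(U;X_t)=\tfrac12\int_0^t\mathbb E|v_s|^2ds.\tag{8}$$

Set $e(t)=\frac12\mathbb E(|v_t|^2+|v_t'|^2)$, which is nondecreasing. Set $x=(1-t)e$ and $J(t)=\frac12\int_t^1e$. Then $J(0)$ is at most the average rate. A dot denotes $(1-t)\,d/dt$, so $\dot J=-x/2$.

Fix $t<\rho$ with $e(t)>0$, and let $s=t+a(1-t)$. Expand $\mathbb E[v_t\mid X_t,X_1]$ in Hermite polynomials of $\xi=(X_1-X_t)/\sqrt{1-t}$. The average over the two sides of $\mathbb E|\mathbb E[v_t\mid X_t,X_s]|^2$ then equals $e(t)\,a\,y(a)$, where $y$ is a power series with nonnegative coefficients. In particular, $y$ is convex and nondecreasing.

Put $\bar y=y(2/3)$. Since $\mathbb E\langle v_t,\xi\rangle=\sqrt{1-t}\,\mathbb E|v_t|^2$, Cauchy–Schwarz applied to the linear Hermite term gives
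$$\bar y\ge y(0)\ge x/n.\tag{9}$$

The martingale property gives $\mathbb E\langle v_s,v_t-\mathbb E[v_t\mid X_t,X_s]\rangle=\mathbb E|v_t|^2$. Cauchy–Schwarz over both sides yields $e(s)\ge e(t)/(1-ay(a))$. Letting $a\to0$, we obtain almost everywhere
$$\dot x\ge-x(1-y(0)).\tag{10}$$

Integrating instead gives $J\ge\frac x2\int_0^1(1-ay(a))^{-1}da$. Let $\varphi(z)=F(z)/z=\frac12\int_0^1(1-az)^{-1}da$. Bound the integrand below by its tangent at $y=z$. The density proportional to $a/(1-az)^2$ on $[0,1]$ has mean at least $2/3$. Jensen's inequality therefore gives, for $0<z<1$,
$$J\ge x\,[\varphi(z)+\varphi'(z)(\bar y-z)].\tag{11}$$

Let $r=(\rho-t)/(1-t)$ and $w_t=\mathbb E[(X_\rho-X_t)/(\rho-t)\mid U,U',X_t]$. The projections of $w_t$ onto $(U,X_t)$ and $(U',X_t)$ are $v_t$ and $v_t'$. Conditional independence given $(X_t,X_\rho)$ gives $\mathbb E\langle v_t,v'_t\rangle\le e\,r\,y(r)$. Cauchy–Schwarz against $v_t+v_t'$ then gives $\mathbb E|w_t|^2\ge2e/(1+ry(r))$.

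We have $I(U;U')=I(U;X_\rho)+I(U';X_\rho)-I(U,U';X_\rho)$. By (8) with terminal time $\rho$, the last information is at least $\frac12\int_0^\rho\mathbb E|w_t|^2dt$. With $g(z)=rz/(1+rz)$, we conclude that
$$I(U;U')\le\int_0^\rho x\,g(y(r))\,\frac{dt}{1-t}.\tag{12}$$

*Step 2: multipliers.* Let $\Lambda=\lambda(1-t)/(1-\lambda t)$. Then $\dot\Lambda=-\Lambda(1-\Lambda)$ and $\dot r=-(1-r)$. Choose $\alpha(t),\beta(t),\gamma(t)$ so that
$$\Phi(t,z)=\alpha F(z)-\beta z+\gamma-G_r(z)$$
has a double zero at $z=\Lambda$. Impose $\beta=0$ if $\psi(\Lambda)\ge2\psi(r^2\Lambda^2)$ (Case 1), and $\gamma=0$ otherwise (Case 2).

The two choices agree at equality. By analyticity, the multipliers are continuous and piecewise $C^1$. They equal $(\alpha_0,0,\gamma_0)$ at $t=0$ and vanish at $t=\rho$.

Applying $(1-t)\partial_t-z(1-z)\partial_z$ to $\Phi$ gives $z\,h(z)$, where
$$h(z)=g(z)+\dot\alpha\varphi(z)-\alpha/2-\dot\beta+\beta(1-z)+\dot\gamma/z.$$
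This operator differentiates along the curve $z=\Lambda$, so it preserves the double zero: $h(\Lambda)=h'(\Lambda)=0$. We claim that
$$\dot\alpha\le0,\qquad\dot\gamma\le0,\qquad0\le\beta\le(1-3r/2)\,g'(\Lambda).\tag{13}$$
In checking this, functions of $z$ are evaluated at $\Lambda$.

In Case 1, $\psi\ge2$. So $\Lambda>5/7$ and $\Lambda\varphi'/\varphi\ge1$. Put $A=g-\alpha/2=r\Lambda(1-r)/(1-r^2\Lambda^2)$. Solving $h=h'=0$ gives
$$\dot\alpha=-\frac{A+\Lambda g'}{F'},\qquad\dot\gamma=\frac{\Lambda^2(g'\varphi-A\varphi')}{F'}.$$
Both are nonpositive, because $\Lambda(2-r)\ge1$ implies
$$\frac{A\varphi'}{g'\varphi}\ge\frac{(1-r)(1+r\Lambda)}{1-r\Lambda}\ge1.$$

In Case 2, $\beta=\varphi^2(G_r/F)'/\varphi'\ge0$. The $z^i$ coefficient of $(2-5z/3)\varphi'-\varphi$ is $i(i-1)/(6(i+1)(i+2))$, so $\varphi/\varphi'\le2-5\Lambda/3$. With $u=r^2\Lambda^2\le\Lambda^2/4$ and $\varphi(u)\ge1/2$,
$$\frac\beta{r^2}=\Big(\frac1{1-u}-\varphi(u)\Big)\frac\varphi{\varphi'}-\Lambda\varphi(u)\le1-\frac{4\Lambda}3+\frac{\Lambda^2}3\Big(2-\frac{5\Lambda}3\Big)\le\frac87-\frac{4\Lambda}3.$$
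The upper bound on $\beta$ in (13) thus follows from
$$\Big(\frac87-\frac{4\Lambda}3\Big)\Big(1+\frac\Lambda2\Big)^2\le\frac1r-\frac32.$$
The left side decreases in $\Lambda$. Also $\Lambda/(1-\Lambda)\ge5/(4(1-r))$, since $\lambda>5/7$ and $\rho\le1/2$.

- If $r\le2/5$, then $\Lambda\ge1/2$ and the left side is below $1$.
- If $2/5\le r\le1/2$, then $\Lambda\ge2/3$ and the left side is below $1/2$.

This proves the bound. Finally $h'=0$ gives $\dot\alpha=(\beta-g')/\varphi'\le0$, and (13) follows.

*Step 3: combination.* Let $V=\alpha J-\beta x+\gamma n$. Convexity gives $y(r)\le\bar y-(1-3r/2)(\bar y-y(0))$. By concavity of $g$ and (13),
$$g(y(r))-\beta y(0)\le g(\Lambda)+g'(\Lambda)(\bar y-\Lambda)-\beta\bar y.$$
By (9), $n\ge x[1/\Lambda-(\bar y-\Lambda)/\Lambda^2]$. Combine these two bounds with (10), with (11) at $z=\Lambda$, and with the signs in (13). The result is
$$x\,g(y(r))+\dot V\le x\,[h(\Lambda)+h'(\Lambda)(\bar y-\Lambda)]=0.$$
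Where $e=0$, the integrand of (12) is zero and $\dot V\le0$ almost everywhere. The singular part of $dV$ is nonpositive, since $e$ is nondecreasing and $\beta\ge0$. Integrating gives
$$I(U;U')\le V(0)-V(\rho)=\alpha_0J(0)+\gamma_0n.\qquad∎$$

**Theorem 3.** Let $\rho\le1/2$.

(a) The threshold function is
$$\Psi(\nu,b)=b\,\frac{\ln(1-\rho^2\lambda^2)}{\ln(1-\lambda)},\qquad\lambda=\max\{\lambda_\rho,\ 1-e^{-2b/\nu}\}.$$

(b) For arbitrary $H$, $m$ and $T$, no scheme is reliable if $\Psi(\nu,b(2p))<1$.

*Proof.* (a) For the lower bound, use the Gaussian test channel with $t=b/F(\lambda)$. Under refining quantizations, $I_c$ converges uniformly on $\mathcal C$ by Dini's theorem. Lemma 7 gives the upper bound $\alpha_0b+\gamma_0\nu$. This equals the stated value, because either $F(\lambda)=b/\nu$, or $\lambda=\lambda_\rho$ and the term with $\gamma_0=0$ is absent.

(b) Apply Lemma 7 to the channels of Lemma 6, with $\lambda$ chosen for $(\nu,b(2p))$. Take expectations, divide by $\ln d$, and let $d\to\infty$ and then $\eta\to0$. This gives $1\le\Psi(\nu,b(2p))$. ∎

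**Remark 1.** Theorem 1 and Theorem 3(b) differ by a factor of two in power. They match whenever $b(2p)=b(p)$.

## VII. Comparison of the Methods

We apply the results to the two channels considered in [1], still with $\rho\le1/2$.

**Corollary 1 (Rayleigh fading).** Let $H$ have independent $\mathcal{CN}(0,1)$ entries, with $1\le m\le d$ and $p$ fixed. Let $mT/d\to b\in(0,\infty)$. For almost every sequence of channels, reliable learning is possible if $\Psi(\nu,b)>1$ and impossible if $\Psi(\nu,b)<1$. For $\nu=\infty$ the threshold is
$$\frac{mT}d=b_\rho:=\min_{0<\lambda<1}\frac{\ln(1-\lambda)}{\ln(1-\rho^2\lambda^2)},$$
and $\rho^2b_\rho\to2.455\ldots$ as $\rho\to0$.

*Proof.* It suffices to show that $C_\varepsilon(p)=(1+o(1))(m/d)\ln d$ for every fixed $p$ and $\varepsilon$. The upper bound follows by taking all machines, since eventually $\|H\|_F^2\le2md$.

For the lower bound, let $|\mathcal S|\ge\varepsilon d$ and keep $m'=\min\{m,\lfloor(1-\eta)|\mathcal S|\rfloor\}$ rows of $H_{\mathcal S}$. Their Gram determinant is a product of $m'$ gamma variables of shape at least $\eta\varepsilon d$. Each is below $d/\ln d$ with probability $e^{-\Omega(d\ln\ln d)}$. By a union bound and the Borel–Cantelli lemma, eventually all these sets satisfy
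$$\ln\det(I+pH_{\mathcal S}^*H_{\mathcal S})\ge m'\ln(pd/\ln d).$$
Here $m'\ge(1-2\eta)|\mathcal S|m/d$, and $\eta$ is arbitrary. ∎

The main experiments of [1] use $H=I$, $p=3$ and two samples per channel use.

**Corollary 2.** Let $H=I$ and $n=2T$, with $p$ fixed. If $p/(1+p)\ge\lambda_\rho$, and in particular if $p\ge3$, uncoded transmission with the estimator of Lemma 2 attains the optimal threshold
$$n=\frac{\ln d}{G_\rho(p/(1+p))}.$$
At $p=3$, Signs method needs asymptotically at least $81/64$ times as many samples, with any estimator.

*Proof.* Here $1-e^{-2b/\nu}=p/(1+p)$, so Theorems 2 and 3(a) give the converse.

Uncoded transmission at power $p''<p$ realizes the Gaussian test channel with $\lambda=p''/(1+p'')$. Machines that would violate the power constraint stay silent, and their expected number is $o(d)$. Apply Lemma 2 to finely quantized outputs and rescaled sample covariances, and let $p''\uparrow p$.

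For Signs method, apply (4) to $\{\hat\jmath_s=j\}$ with $\mu=\delta_\rho$. This shows that $nI_{\rm sign}\ge(1-o(1))\ln d$ is necessary, where $I_{\rm sign}$ is the mutual information between two signs. With $a=\frac2\pi\arcsin\rho\le2\rho/3$,
$$I_{\rm sign}=\sum_{i\ge1}\frac{a^{2i}}{2i(2i-1)}\le G_\rho(2/3)\le\frac{64}{81}G_\rho(3/4).\qquad∎$$

**Remark 2.** The simulations of [1] favor Signs method. They use the graphical lasso at moderate $d$. At the information-theoretic threshold, the ranking is reversed.

## VIII. Conclusion

We have determined the threshold for learning a sparse GGM over a Gaussian multiple access channel, and shown that separate source and channel coding attains it. The result is sharp for every $\rho$ under (5). For $\rho\le1/2$ it is also sharp whenever $b(2p)=b(p)$, which includes Rayleigh fading with a single antenna.

Three questions remain open here: the 3 dB gap for long blocks at bounded signal-to-noise ratio, the sharp converse for long blocks when $\rho>1/2$, and the sharp constant for recovery with no errors at all.
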